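# Circling and Chaotic Spontaneous Motion on Two-dimensional Continuous Attractors with Tuned Monotone Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Spike frequency adaptation can make the activity bump of a two-dimensional continuous attractor neural network travel along a straight line. Fung and Amari obtained the phase diagram for a threshold-linear adaptation function, and expected any increasing function to give the same picture. We show that this extension fails. Fix any adaptation time constant, and let the divisive inhibition be sufficiently weak and fast. We tune only the adaptation function, keeping it smooth, positive, bounded and increasing. On a locally attracting manifold, the rescaled velocity of the bump can then be made to obey, up to an arbitrarily small error, an isotropic differential equation with any linear part of odd order at least three and any values of its three leading cubic coefficients. One choice gives stable motion on circles of arbitrarily large radius. Another gives an attracting set on which the turning rate approximately obeys the Lorenz equations and every orbit has a positive Lyapunov exponent. Both behaviors persist under small changes in the strengths of inhibition and adaptation.

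## 1 Introduction

A population of neurons can represent a position by a localized bump of activity. If the couplings are translationally invariant, the bump can rest anywhere, and the population is called a continuous attractor neural network (CANN) (Amari, 1977). Spike frequency adaptation (SFA) suppresses the neurons that have recently been active, and so can push the bump away from its own trail.

Fung and Amari (2015) studied this effect in the plane, with Gaussian couplings and divisive global inhibition. Their phase diagram has static, bistable, moving and silent phases, in which the bump rests, travels at constant velocity, or disappears. They drove the adaptation by the function $f(u)=\max(u,0)$ of the membrane potential. They expected their conclusions to hold qualitatively for any increasing $f$, and for other smooth homogeneous models with dynamical suppression.

Related work is consistent with this expectation. Gaussian approximations also predict a transition from rest to uniform motion (Mi et al., 2014; Li et al., 2024). Park and Ermentrout (2018) reduced a network with weak, slow adaptation to an equation for the position, and noted that the reduction keeps its form for any increasing $f$. They found oscillations and, numerically, chaos in periodic domains with a weak stationary input.

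Richer motion is known in other media. Circular and chaotic paths occur in models of self-propelled particles (Ohta and Ohkuma, 2009; Farutin et al., 2021), and Lorenz equations arise for walking droplets (Valani et al., 2021). The closest rigorous work is by Chirilus-Bruckner et al. (2019, 2024), on reaction–diffusion fronts on the line. With $N$ slow components they obtain a translational eigenvalue of multiplicity up to $N+1$, and Shil'nikov chaos when $N\ge3$. We borrow their strategy of unfolding a multiple translational eigenvalue. The idea of prescribing a reduced vector field through the choice of a nonlinearity is older (e.g., Poláčik, 1991).

In this paper we keep the network of Fung and Amari, with its single adaptation variable, and vary only $f$. For weak and fast inhibition, we construct increasing functions $f$ that prescribe the local equation of motion of the bump, with arbitrarily high order (Theorem 1). From this we obtain a circling phase and a chaotic phase (Theorem 2). To our knowledge, neither had been proved for a bump in a homogeneous planar neural field without input. Our functions are finely tuned and are positive at rest. They do not contradict the results for the threshold-linear function.

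We first describe the model. We then treat the stationary solution, its stability, the moving solutions and the new phases. The longer derivations are in the appendix.

## 2 The Model

We measure length in units of the coupling range $a$, and time in units of the neuronal time constant $\tau_s$. In the rescaled variables of Fung and Amari (2015), the network on $\mathbb R^2$ is

$$
\begin{aligned}
\partial_tu&=-u-v+B^{-1}J*u_+^2,\qquad J(x)=\tfrac1{2\pi}e^{-|x|^2/2},\\
\partial_tv&=\epsilon\,[-v+\gamma f(u)],\\
\tau_B\dot B&=-B+1+\frac{\tilde k}{32\pi}\int u_+^2\,dx .
\end{aligned}\tag{1}
$$

Here $u$ is the membrane potential, $u_+=\max(u,0)$, $v$ is the adaptation, and $B$ is the inhibition. The number $\epsilon=\tau_s/\tau_i$ is the inverse adaptation time constant. Both $\epsilon>0$ and $\gamma>0$ are arbitrary and fixed.

We call $f$ a *sigmoid* if it is smooth, positive and bounded, and $f'>0$. The resting potential, defined by $u_r+\gamma f(u_r)=0$, is then negative. Fix an integer $n\ge2$. We take $u-u_r$ and $v+u_r$ in $C_0^{2n+12}(\mathbb R^2)$, the space of functions whose derivatives up to that order are continuous and vanish at infinity. The position of the bump is

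$$z=\int x\,u_+^2\,dx\Big/\int u_+^2\,dx .$$

We also write

$$d=1+\epsilon,\qquad D=\partial_t^2+d\,\partial_t,\qquad \zeta=\zeta(\lambda)=\lambda^2+d\lambda .$$

## 3 CANNs with Nonlinear SFA

### 3.1 Stationary Solution

We choose the bump first and read off $f$ from it. The bump will be a plateau on the closed disc $\mathbb D$ of radius $R=n^{-1/2}$, with an edge of small width $\omega$.

A *slope function* is a smooth function $\chi$ on $(-\infty,1]$ that is constant on $(-\infty,0]$ and satisfies

$$0<\chi<1/\epsilon\ \text{ on }(-\infty,1),\qquad \chi(1)=0,\qquad \chi'(1)<0 .$$

It defines an edge profile by $H'=\chi(H)$ and $H(0)=0$. This profile tends to $1$ exponentially. With $r=|x|$, put

$$\xi=\frac{R^2-r^2}{2R\omega},\qquad U_+=H(\xi)_+,\qquad N_0=\int U_+^2\,dx=\pi R^2\int_0^1H\Big(\frac{sR}{2\omega}\Big)^2ds .$$

Let $I_j$ denote the modified Bessel functions, and set $c_0=e^{R^2}/(RI_1(R^2))$ and $K=c_0J$. Given $\vartheta\in(0,1)$, define $\omega$ and $\Lambda$ by

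$$\tilde k=\frac{32\pi\epsilon^2\vartheta(1-\vartheta)}{c_0^2}\,\frac{\omega^2}{N_0},\qquad \Lambda=\frac{c_0}{\epsilon\omega(1-\vartheta)} .$$

Since $N_0$ decreases with $\omega$, the first equation determines $\omega$ smoothly, and $\omega\to0$ as $\tilde k\to0$.

Now measure $u$ and $v$ in units of $\Lambda$, put $b=(1-\vartheta)B$, and eliminate $v$. Eq. (1) becomes

$$
\begin{gathered}
Du+P(u)=(1+\partial_t/\epsilon)Y,\qquad Y=\frac{K*u_+^2}{\omega b},\\
\tau_B\dot b=-b+1-\vartheta+\frac{\vartheta}{N_0}\int u_+^2\,dx,
\end{gathered}\tag{2}
$$

where $P(u)=\epsilon[u+\gamma f(\Lambda u)/\Lambda]$. Let $Y_0=K*U_+^2/\omega$. We *define* $P$ by requiring $P(H(\xi))=Y_0$ for $-1\le\xi\le R/2\omega$.

To see that this gives a sigmoid, let $g=dY_0/d\xi$. As $\omega\to0$, we have $U_+^2\to1_{\mathbb D}$ in $L^1$. Hence $g$ converges, with all its derivatives in $r^2$, to

$$c_0R^2\,r^{-1}e^{-(r^2+R^2)/2}I_1(rR).$$

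This limit is positive, and equals $1$ at $r=R$. So $g\to1$ for bounded $\xi$, while for large $\xi$ the factor $\chi(H)$ is small. Therefore, when $\omega$ is small,

$$Q:=P'(H(\xi))=g/\chi(H)>\epsilon,$$

which says that $f'>0$. Also $f>0$, because $Y_0$ is of order $1/\omega$. We extend $f$ to a sigmoid on $\mathbb R$, smoothly in any parameters on which $(\chi,\vartheta)$ depends.

The function $Y_0$ is radially decreasing, so $U=P^{-1}(Y_0)$ is negative outside $\mathbb D$. Thus $u=U$, $b=1$ is an exact stationary solution.

Below, *the limit* means $\tilde k,\tau_B\to0$. All convergence statements are uniform over compact smooth families of pairs $(\chi,\vartheta)$.

### 3.2 Response of the Edge

We expand Eq. (2) to third order in the amplitude of a perturbation. We do this for *slow* perturbations, meaning finite sums of terms $t^ie^{\lambda t}$ with small $\lambda$. The term of order $j$ is a $j$-linear operator that commutes with time shifts. Its *symbol* is its action on $e^{\lambda_1t},\dots,e^{\lambda_jt}$. For some $r_0\le\min(1,\epsilon)/2$, put

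$$\Delta=\{|\lambda|<r_0\},\qquad \Sigma=\bar\Delta\cup\{\operatorname{Re}\lambda\ge0\}.$$

Consider first a flat edge that receives an extra input $y(t)$. Its potential and its output are

$$u=H(\xi+y-Du),\qquad \mathcal S[y]=\int(u_+^2-H_+^2)\,d\xi .$$

**Lemma 1.** *The linear part of $\mathcal S$ has symbol $G(\lambda)/(1+\lambda/\epsilon)$, where*

$$G(\lambda)=(1+\lambda/\epsilon)\int_0^1\frac{2u\,du}{1+\zeta\chi(u)} .\tag{3}$$

*The quadratic part is $s_2\dot y^2$ plus terms with more derivatives. The cubic part is $s_3\dot y^3+s_4\,\partial_t(\dot y^3)$ plus terms with more derivatives. With $q=d^2\chi$,*

$$d^4s_2=\int_0^1\Big(q^2-\frac23q^3\Big)du,\tag{4}$$

$$\binom{d^7s_3}{d^8s_4}=\int_0^12u\,q^2\binom{q-2}{-4q^2+10q-2}\Big(\frac{dq}{du}\Big)^2du+\text{a function of }q(0).\tag{5}$$

The derivation is in Appendix A. Eq. (5) involves $dq/du$, while Eqs. (3) and (4) do not. This will let us adjust $s_3$ and $s_4$ separately from the other quantities.

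For the whole network, put $m=(u_+^2-U_+^2)/\omega$. Eq. (2) gives $Y-Y_0=b^{-1}\mathcal Km$, where

$$b=1+\frac{\omega\vartheta}{N_0}(1+\tau_B\partial_t)^{-1}\!\int m,\qquad
\mathcal Km=K*m-\frac{\vartheta}{N_0}(K*U_+^2)(1+\tau_B\partial_t)^{-1}\!\int m .$$

Solving the equation of each neuron order by order, we obtain

$$m=T_1m+T_2[m,m]+T_3[m,m,m]+\cdots\tag{6}$$

with symmetric operators $T_j$. We regard the coefficients of $m$ as elements of the dual space of $C^1(\mathbb D)$.

**Lemma 2.** *The symbols of $T_1,T_2,T_3$ are analytic for $\sum|\lambda_i|\le r_0$. In the limit they converge there, in norm, to those of the system*

$$m=\mathcal S[y]\,ds,\qquad y=(1+\partial_t/\epsilon)\,\mathcal K_0m\tag{7}$$

*on the circle $r=R$, where $ds$ is arc length. On this circle $\mathcal K_0$ multiplies the $j$th angular harmonic by*

$$\mu_j=\frac{I_j}{I_1}\quad(j\ge1),\qquad \mu_0=\frac{I_0-\vartheta(e^{R^2}-I_0)/R^2}{I_1},$$

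*with the Bessel functions evaluated at $R^2$. Moreover, $T_1(\lambda)$ converges locally uniformly on $\Sigma$. It tends to zero as $|\lambda|\to\infty$ in $\Sigma$, uniformly for small $\tilde k$ and $\tau_B$.*

The proof is in Appendix B. The power series of $I_j$ gives $0<\mu_j\le\mu_2<R^2/4=1/(4n)$ for $j\ge2$.

The number $\mu_0$ exceeds $1$ at $\vartheta=0$. It is negative at $\vartheta=1$, since $(1+x)I_0(x)\le(1+x)e^{x^2/4}<e^x$ for $0<x\le\frac12$. So we can give $\mu_0$ any value in $(0,1)$ by choosing $\vartheta$.

### 3.3 Translational Stability

We call $(\chi,\vartheta)$ *admissible* if the following conditions hold.

1. $|G-1|<\frac12$ on $\bar\Delta$.
2. $1-G$ has exactly $2n$ zeros in $\Sigma$, counted with multiplicity, and all of them lie in $\frac13\Delta$.
3. $1-\mu G$ has no zero in $\Sigma$ for $0\le\mu\le1/(2n)$.
4. $0<\mu_0<1/(2n)$.

**Lemma 3.** *For an admissible pair and small $\tilde k,\tau_B$, the spectrum of the linearized network in $\Sigma$ consists of the zeros of a real monic polynomial $\Pi$ of degree $2n$. These zeros lie in $\frac13\Delta$, and $\Pi(0)=0$. The position maps the corresponding solutions bijectively onto the planar solutions of $\Pi(\partial_t)z=0$. The rest of the spectrum lies in a half-plane $\operatorname{Re}\lambda\le-c<0$. In the limit, $1-G=\Pi/E$, where $E$ is analytic and has no zeros on $\bar\Delta$.*

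The proof is in Appendix C. We next show that a step function $\chi$ can produce any such polynomial near $\lambda^{2n}$. The argument is the classical interlacing argument of Hermite and Biehler.

**Lemma 4.** *Let $\Pi_0$ be a real monic polynomial of degree $2n$, close to $\lambda^{2n}$, with $\Pi_0(0)=0$. There are distinct $Q_j>\epsilon$ and numbers $\ell_j>0$, depending smoothly on $\Pi_0$, such that*

$$G_0(\lambda):=(\lambda+\epsilon)\sum_{j=1}^n\frac{\ell_j}{\zeta+Q_j}=1-\frac{\Pi_0(\lambda)}{\prod_j(\zeta+Q_j)} .\tag{8}$$

*For $0\le\mu\le1/(2n)$, all zeros of $1-\mu G_0$ have negative real part.*

*Proof.* We can write uniquely $\Pi_0=A_1(\zeta)-(\lambda+\epsilon)A_2(\zeta)$, where $A_1$ is monic of degree $n$ and $\deg A_2\le n-1$. Suppose first that $\Pi_0=\lambda^{2n}$. Then $A_2$ has leading coefficient $nd$. For $1\le j<n$, take

$$\lambda_j=-\frac{d\,e^{ij\pi/2n}}{2\cos(j\pi/2n)} .$$

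The numbers $\zeta_j=\zeta(\lambda_j)=-|\lambda_j|^2$ decrease with $j$, and lie below $-d^2/4\le-\epsilon$. Since $\lambda_j^{2n}$ is real with sign $(-1)^j$, we have $A_2(\zeta_j)=0$ and $(-1)^jA_1(\zeta_j)>0$. Setting $\lambda=-\epsilon$ gives $A_1(-\epsilon)>0$.

Hence $A_1$ has $n$ simple zeros $-Q_j<-\epsilon$, which interlace with those of $A_2$. The residues $\ell_j$ of $A_2/A_1$ are therefore positive, and their sum is $nd$. For nearby $\Pi_0$ the inequalities persist, and $\sum\ell_j<2nd$. Setting $\lambda=0$ in Eq. (8) gives $\epsilon\sum\ell_j/Q_j=1$.

Now suppose $\mu G_0(\lambda)=1$. Put $\phi_j=1/(\zeta+Q_j)$ and $Z=|\sum\ell_j\phi_j|^2$. Multiplying $(\zeta+Q_j)\phi_j=\mu G_0$ by $\ell_j\bar\phi_j$ and summing, we get

$$\lambda^2\sum\ell_j|\phi_j|^2+\lambda\Big(d\sum\ell_j|\phi_j|^2-\mu Z\Big)+\Big(\sum\ell_jQ_j|\phi_j|^2-\mu\epsilon Z\Big)=0 .$$

All three coefficients are positive by the Cauchy–Schwarz inequality. So $\operatorname{Re}\lambda<0$. ∎

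Divide $[0,1]$ into $n$ intervals, in any order, on which $u^2$ increases by $\epsilon\ell_j/Q_j$. If $\chi=1/Q_j$ on the $j$th interval, then Eq. (3) gives $G=G_0$.

### 3.4 Moving Solution

Let $\hat z=z/\omega$ and $\operatorname{pos}(m)=N_0^{-1}\int x\,m$, so that $\hat z=\operatorname{pos}(m)/(1+\omega N_0^{-1}\int m)$. Consider slow solutions with expansions

$$m=\kappa m_1+\kappa^2m_2+\kappa^3m_3+\cdots,\qquad \hat z=\kappa z_1+\kappa^3z_3+\cdots .$$

Appendix C provides two analytic operator functions on $\Delta$. The first, $V$, gives $m_1=V(\partial_t)z_1$. The second is $W=\Pi\,(1-T_1)^{-1}$.

The function $m_1$ is odd in $x$, so $T_2[m_1,m_1]$ is even. The odd part of $m_2$ solves the linearized equation with zero position, and hence vanishes. On even functions $1-T_1$ is invertible. Eq. (6) therefore gives $m_2=(1-T_1)^{-1}T_2[m_1,m_1]$ and

$$
\begin{aligned}
\Pi(\partial_t)z_3&=\operatorname{pos}W(\partial_t)\big(2T_2[m_1,m_2]+T_3[m_1,m_1,m_1]\big)-\frac{\omega}{N_0}\Pi(\partial_t)\Big(z_1\!\int m_2\Big)\\
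&=:-\Gamma[z_1].
\end{aligned}\tag{9}
$$

These formulas define a cubic operator $\Gamma$ with an analytic symbol. It commutes with rotations and reflections. Among its terms in which every factor is differentiated, those with at most four derivatives must therefore have the form

$$\hat\alpha\,|\dot z_1|^2\dot z_1+\hat\beta_1|\dot z_1|^2\ddot z_1+\hat\beta_2(\dot z_1\cdot\ddot z_1)\dot z_1 .$$

By Lemma 2, the limits of these coefficients can be computed from Eq. (7). Let $\mathbf e$ be the outward normal of the circle, at polar angle $\varphi$. The first-order input is $y_1=(1+\partial_t/\epsilon)z_1\cdot\mathbf e$. With $\nu_j=\mu_j/(1-\mu_j)$, the second-order input is

$$y_2=s_2\Big[\nu_2(\dot z_1\cdot\mathbf e)^2+\tfrac12(\nu_0-\nu_2)|\dot z_1|^2\Big]+\text{terms with more derivatives}.$$

Up to terms with five or more derivatives, Eq. (9) becomes

$$-\Gamma[z_1]=E(\partial_t)\,\frac1\pi\int_0^{2\pi}\mathbf e\,\big[2s_2\dot y_1\dot y_2+s_3\dot y_1^3+s_4\partial_t(\dot y_1^3)\big]\,d\varphi .$$

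We use $\frac1\pi\int\mathbf e\,(w\cdot\mathbf e)\,d\varphi=w$ and $\frac1\pi\int\mathbf e\,(w\cdot\mathbf e)^3d\varphi=\frac34|w|^2w$. In the limit,

$$
\begin{aligned}
\hat\alpha&=-\tfrac34E(0)s_3,\\
\hat\beta_1&=-\tfrac34E(0)s_4-\tfrac34\big[E'(0)+E(0)/\epsilon\big]s_3-E(0)\nu_2s_2^2,\\
\hat\beta_2-2\hat\beta_1&=2E(0)s_2^2(\nu_2-\nu_0).
\end{aligned}\tag{10}
$$

Thus the steps of $\chi$ control $\Pi$, its fine structure controls $\hat\alpha$ and $\hat\beta_1$, and $\vartheta$ controls $\hat\beta_2$. Appendix D combines these facts to prove the following.

**Lemma 5.** *There are $k_0,\varrho>0$, depending only on $\epsilon$ and $n$, and a smooth family of admissible pairs indexed by a closed ball in $\mathbb R^{2n+2}$, with the following property. Whenever $0<\tilde k,\tau_B<k_0$, the coefficient vector $(\Pi-\lambda^{2n},\hat\alpha,\hat\beta_1,\hat\beta_2)\in\mathbb R^{2n+2}$ takes every value of norm at most $\varrho/2$ on this family.*

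We can now prescribe the motion.

**Theorem 1.** *Let $n\ge2$ and $0<\tilde k,\tau_B<k_0(\epsilon,n)$. Let $p$ be a real monic polynomial of degree $2n-1$, and let $\alpha,\beta_1,\beta_2\in\mathbb R$. Fix a sufficiently large $L$ and a ball $\mathcal B\subset\mathbb R^{4n-2}$.*

*For every sufficiently small $\delta>0$, there is a sigmoid $f$ for which Eq. (1) has a $4n$-dimensional manifold of single-bump states. This manifold is locally invariant, locally exponentially attracting, and invariant under the Euclidean group. The vectors $z,\dot z,\dots,z^{(2n-1)}$ are coordinates on it. If $\dot z(t)=L\delta^{n-1}w(\delta t)$, the motion on the manifold obeys*

$$p(\partial)w+\alpha|w|^2w+\beta_1|w|^2w'+\beta_2(w\cdot w')\,w=O(\delta).\tag{11}$$

*Here $\partial$ and primes denote derivatives in the slow time $\delta t$. The error is an $O(2)$-equivariant function of $(w,\dots,w^{(2n-2)})$, and the estimate holds in $C^1(\mathcal B)$.*

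*Proof.* For large $L$ and small $\delta$, Lemma 5 supplies a member of the family with

$$\Pi(\lambda)=\lambda\,\delta^{2n-1}p(\lambda/\delta),\qquad \hat\alpha=\omega^2\delta\alpha/L^2,\qquad \hat\beta_i=\omega^2\beta_i/L^2 .$$

The dependence of $\omega$ on the member causes no difficulty, as explained at the end of Appendix D.

As $\delta\to0$, these members approach the compact set of members with $\Pi=\lambda^{2n}$. Each member of that set has a neighborhood on which there is a parameter-dependent center manifold with the stated properties (Appendix E). Finitely many such neighborhoods suffice, so the estimates below are uniform in $\delta$.

By translational invariance, the flow on the manifold has the form

$$\Pi(\partial_t)\hat z=\mathcal N(\dot{\hat z},\dots,\hat z^{(2n-1)}),$$

where $\mathcal N$ has no linear part. It is $O(2)$-equivariant, and hence odd. So it is a cubic form $\mathcal N_3$ plus a remainder of order five.

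To identify $\mathcal N_3$, take the solution with $\hat z(0)=0$ and initial derivatives $\kappa\mathbf j$. The Taylor coefficients in $\kappa$ of its state, up to order three, are exponential polynomials in $t$. Their exponents are sums of at most three zeros of $\Pi$. So Eq. (9) applies, and $\mathcal N_3(\mathbf j)=-\Gamma[z_1](0)$.

The zeros of $\Pi$ are $O(\delta)$. If $\mathbf j$ corresponds to a point of $\mathcal B$, then $|z_1^{(i)}(0)|\le C^i\delta^{n-2+i}$ for all $i\ge1$. Terms of $\Gamma$ with an undifferentiated factor vanish at $t=0$. Since the symbol is analytic, the terms with five or more derivatives sum to $O(\delta^{3n-1})$. Their sum is a cubic form in the scaled variables, so this bound also holds in $C^1(\mathcal B)$. The remainder of order five is $O(\delta^{5n-5})$ in $C^1(\mathcal B)$, and $5n-5\ge3n-1$.

The retained terms equal $L\delta^{3n-2}/\omega$ times the left side of Eq. (11). Dividing by this factor completes the proof. ∎

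When $n=2$, the path of the bump has length scale $L$, independently of $\delta$. The prescribed motion is then slow, but it is not small.

### 3.5 Phase Diagram

In the next theorem, stability and Lyapunov exponents refer to the dynamics modulo translations and rotations.

**Theorem 2.** *Let $\epsilon,\gamma>0$ and $0<\tilde k,\tau_B<k_0(\epsilon,2)$.*

*(a) For every $R_0$, there is a sigmoid $f$ for which Eq. (1) has an asymptotically stable bump that travels at constant speed around a circle of radius greater than $R_0$.*

*(b) There is a sigmoid $f$ for which Eq. (1) has an asymptotically stable invariant set of moving bumps on which every orbit has a positive Lyapunov exponent. The set is compact modulo translations and rotations. We can choose $f$ so that, to any prescribed accuracy, the rescaled speed is constant and the rescaled turning rate obeys the Lorenz equations with parameters $(10,28,8/3)$.*

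*With $f$ fixed, each behavior persists on an open set of the $(\tilde k,\gamma)$ plane.*

*Proof.* For small $h>0$, consider the equation

$$w'''+11w''+Aw'+\Big(\frac83S+S'\Big)w=0,\qquad S=\frac{|w|^2-1}{2h^2},\quad A=10(1-\mathsf r)+\frac{52}{57}S .\tag{12}$$

Its left side has the form of Eq. (11) with $n=2$.

*Reduction to the Lorenz equations.* Regard $w$ as a complex number, and write $w'/w=h^2\psi+i\Omega$. Then $\Omega$ is the turning rate, and $(\Omega,\Omega',S,\psi,\psi')$ are coordinates modulo rotations. Dividing Eq. (12) by $w$ and separating real and imaginary parts gives

$$
\begin{gathered}
S'=(1+2h^2S)\psi,\qquad \Omega''+11\Omega'+(A-\Omega^2)\Omega=O(h^2),\\
h^2(\psi''+11\psi')+\psi=F+h^2\psi\,(3\Omega^2-A-2S)+O(h^4),
\end{gathered}
$$

where $F=3\Omega\Omega'+11\Omega^2-\frac83S$. Let $\mathcal L$ be the vector field in $\mathbf X=(\Omega,\Omega',S)$ defined by

$$\Omega''=-11\Omega'-(A-\Omega^2)\Omega,\qquad S'=F .$$

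The change of variables

$$\mathsf x=\sqrt{14/19}\,\Omega,\qquad \mathsf y=\mathsf x+\mathsf x'/10,\qquad 10\,\mathsf z=\tfrac{52}{57}S-\Omega^2$$

turns $\mathcal L$ into

$$\mathsf x'=10(\mathsf y-\mathsf x),\qquad \mathsf y'=\mathsf r\mathsf x-\mathsf y-\mathsf x\mathsf z,\qquad \mathsf z'=\mathsf x\mathsf y-\tfrac83\mathsf z .$$

Let $F_1$ and $F_2$ be the first two derivatives of $F$ along $\mathcal L$. Define $e=(e_1,e_2)$ by

$$\psi=F+he_1+h^2\big[F(3\Omega^2-A-2S)-11F_1-F_2\big],\qquad \psi'=F_1+e_2 .$$

Substitution gives

$$\mathbf X'=\mathcal L(\mathbf X)+O(h),\qquad e'=\begin{pmatrix}8/3&1/h\\-1/h&-11\end{pmatrix}e+O(h).$$

The errors are polynomials, so they are small in $C^1$ on bounded sets. A linear change of $e$, within $O(h)$ of the identity, turns the matrix into $-\frac{25}6\mathrm{Id}$ plus an antisymmetric matrix. Let $\phi_t$ be the Lorenz flow. By variation of constants, for fixed $T$ the time-$T$ map is within $O(h)$, in $C^1$ on bounded sets, of

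$$(\mathbf X,e)\mapsto\big(\phi_T(\mathbf X),\,e^{-25T/6}\,\mathrm{Rot}\;e\big)\tag{13}$$

for some rotation $\mathrm{Rot}$. We choose $h$ small, then $L$ large, and then $\delta$ small. By Theorem 1, the time-$T$ map of the network on its invariant manifold is as close to Eq. (13) as we wish.

*Circling.* Take $\mathsf r=2$. The Lorenz equilibrium with $\mathsf x=\sqrt{8/3}$ has characteristic polynomial $\lambda^3+\frac{41}3\lambda^2+32\lambda+\frac{160}3$. It is a sink by the Routh–Hurwitz criterion. For a large $T_0$, the perturbed maps with $T\in[T_0,2T_0]$ are therefore commuting contractions of one small ball. Their common fixed point is an exponentially stable equilibrium with $\Omega\ne0$. It describes uniform motion on a circle of radius $L|w|/|\Omega|$, and $L$ can be arbitrarily large.

*Chaos.* Take $\mathsf r=28$. The Lorenz flow then has a singular-hyperbolic attractor whose only equilibrium is the origin (Tucker, 2002; Morales et al., 2004). This means that over the attractor there is a continuous invariant splitting $E^s\oplus E^{cu}$, with three properties: the line $E^s$ is uniformly contracted, it is dominated by the plane $E^{cu}$, and area in $E^{cu}$ is uniformly expanded.

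We check that $E^{cu}$ also dominates the two $e$ directions. At the origin, the lower Lyapunov exponent on $E^{cu}$ is $-8/3$. For any other ergodic measure, the flow direction gives a zero exponent, which must belong to $E^{cu}$. The other exponent on $E^{cu}$ is then positive, by area expansion. The uniform growth rate of a continuous subadditive cocycle over a compact set is the supremum of its rates over ergodic measures (Schreiber, 1998). Hence $\|(D\phi_t|_{E^{cu}})^{-1}\|\le Ce^{3t}$, and $3<25/6$.

For large $T$, the map in Eq. (13) therefore does the following.

- It sends a compact neighborhood of the attractor into its interior.
- It maps a narrow cone field around $E^{cu}$ strictly into itself.
- It more than doubles area on every plane in these cones.

These properties are open in $C^1$, and they hold uniformly in the rotation. So the perturbed flow has an attracting set on which the derivative at time $iT$ has norm at least $c\,2^{i/2}$. Every orbit in that set has a positive Lyapunov exponent, and $|w|=1+O(h^2)$.

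*Stability in the network.* The derivatives of $z$ are also defined near the invariant manifold. They obey the reduced equation up to an error proportional to the distance from the manifold, and this distance decays exponentially. Both attracting sets are therefore asymptotically stable for Eq. (1). Finally, we may include $\tilde k$ and $\gamma$ among the parameters of the center manifold. The reduced field depends continuously on them in $C^1$, which proves the last statement. ∎

## 4 Discussion

### 4.1 Why the Adaptation Function Matters

Near the static bump, each neuron is a damped oscillator with stiffness $\epsilon(1+\gamma f')$. If $f'=1$ throughout the active region, all these oscillators are identical. Eq. (8) with a single term then gives $\Pi_0=\lambda(\lambda+\epsilon-\gamma)$, which is the threshold $\gamma=\tau_s/\tau_i$ of Fung and Amari.

If $f'$ varies, neurons at different heights of the bump respond on different time scales. They supply the degrees of freedom that would otherwise require further adaptation variables. Two slopes suffice for the linear part of Theorem 2. For $\tau_i/\tau_s=10$, Lemma 4 gives $\gamma f'\approx0.0008$ and $\gamma f'\approx12.3$.

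### 4.2 Limitation of Fixed-order Expansions

Take $p=\lambda^{2n-1}$ in Theorem 1. The static bump then has exactly $4n$ neutral modes, and all of them are visible in its position. A truncation with fewer than $4n$ variables cannot reproduce even this linearized motion. Since $n$ is arbitrary, no fixed order of expansion is adequate for all increasing $f$ and all parameters.

### 4.3 Limitation of the Construction

Our functions are positive at rest, rise steeply near the top of the bump, and carry small ripples. The construction needs small $\tilde k$ and $\tau_B$. We have not estimated the sizes of the new phases or of their basins, and they may be very small. We have not proved that these phases occur for functions that vanish on $u\le0$, or for short-term synaptic depression.

## Conclusion

Monotonicity of the adaptation function does not determine the phase diagram of a two-dimensional CANN. For any adaptation time constant, and for sufficiently weak and fast inhibition, a tuned sigmoid can give the bump a local equation of motion of arbitrarily high order. The same homogeneous network, with no input and no noise, can then support stable circling or robustly chaotic turning.

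## Appendix

### A. Derivation of the Edge Response

At first order, $u-H=H'y/(1+\zeta H')$. This gives Eq. (3).

For the higher orders, use $\eta=\xi+y-Du$ as the coordinate, so that $u=H(\eta)$. Let $X(\eta,t)=\eta-\xi$. Computing the area between the graphs of $u_+^2$ and $H_+^2$ in horizontal strips gives

$$\mathcal S=\int_0^\infty X\,d(H^2)=d^{-2}\int_0^\infty2HqX\,d\eta,\qquad q=d^2H' .$$

Measure time in units of $1/d$, and let $\mathcal V$ be the rate of change of $\eta$ at fixed $\xi$. Then

$$\mathcal V=X_t+\mathcal VX_\eta,\qquad X=y-(1+\partial_t+\mathcal V\partial_\eta)(q\mathcal V).$$

Iteration shows that $X-y$ contains only derivatives of $y$. Put $s=\dot y$, and discard all terms containing $\dot s^2$, $\ddot s$ or higher derivatives. This class of terms is closed under differentiation. Write

$$X=y+\mathsf a(\eta,s)+\mathsf b(\eta,s)\dot s,\qquad \mathcal V=\mathsf c(\eta,s)+\mathsf e(\eta,s)\dot s .$$

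With primes denoting $\partial_\eta$, we have

$$
\begin{aligned}
\mathsf c&=s+\mathsf c\mathsf a', &\mathsf a&=-q\mathsf c-\mathsf c(q\mathsf c)',\\
\mathsf e&=\partial_s\mathsf a+\mathsf e\mathsf a'+\mathsf c\mathsf b', &\mathsf b&=-q\mathsf e-q\,\partial_s\mathsf c-\mathsf e(q\mathsf c)'-\mathsf c(q\mathsf e)' .
\end{aligned}
$$

The coefficients of successive powers of $s$ are

$$
\begin{aligned}
\mathsf c_1&=1, &\mathsf a_1&=-q,\\
\mathsf c_2&=-q', &\mathsf a_2&=(q-1)q',\\
\mathsf c_3&=(q-1)q''+2q'^2, &\mathsf a_3&=q(2-q)q''+2(1-q)q'^2,\\
\mathsf e_0&=-q, &\mathsf b_0&=q^2-q,\\
\mathsf e_1&=(5q-3)q', &\mathsf b_1&=(8q-5q^2)q',
\end{aligned}
$$

$$
\begin{aligned}
\mathsf e_2&=(15q-9q^2)q''+(18-24q)q'^2,\\
\mathsf b_2&=(9q^3-24q^2+6q)q''+(24q^2-42q+6)q'^2 .
\end{aligned}
$$

In the original time unit, $d^4s_2$, $d^5s_3$ and $3d^6s_4$ are the integrals of $2Hq$ against $\mathsf a_2$, $\mathsf a_3$ and $\mathsf b_2$. Integrating the first by parts gives Eq. (4).

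In the other two, we remove $q''$ by parts. The terms in which the derivative falls on $H$ are polynomials in $q$ times $q'$, so their integrals depend only on $q(0)$. The remaining integrands are

$$2H(q^2-2q)q'^2\qquad\text{and}\qquad 2H(-12q^3+30q^2-6q)q'^2 .$$

Since $q'^2d\eta=d^{-2}q\,(dq/du)^2du$, Eq. (5) follows. ∎

### B. The Thin-edge Limit

Each neuron obeys $u=P^{-1}(Y_0+y-Du)$, where $y=(1+\partial_t/\epsilon)(Y-Y_0)$. Up to order three, the symbols of $\phi=u-U$ are polynomials in three kinds of quantity: the first three derivatives of $P^{-1}$ at $Y_0$, values of $\zeta$, and values of $(1+\zeta/Q)^{-1}$. Here $\zeta$ is evaluated at partial sums of the $\lambda_i$. Each term contains a derivative of $P^{-1}$ as a factor.

Since $Q>\epsilon$, both zeros of $\zeta+Q$ have real part below $-\min(1,\epsilon)$. So the symbols are analytic. Since $d/dY_0=g^{-1}d/d\xi$, the derivatives of $P^{-1}$ converge to those of $H$ at fixed $\xi$. They are also uniformly $O(e^{-c\xi})$ on $\mathbb D$.

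With $\delta_{\rm D}$ denoting the Dirac measure, we have the distributional expansion

$$u_+^2-U_+^2=2U_+\phi+1_{U>0}\,\phi^2+\tfrac13\delta_{\rm D}(U)\phi^3+\cdots .$$

Also $dx=\omega R\,d\xi\,d\varphi$, and $R-r\le2\omega\xi$ on $\mathbb D$. Dominated convergence now shows that the response of $m$ to $y$ converges to $\mathcal S[y]\,ds$. The convergence is uniform over inputs and test functions in the unit ball of $C^1(\mathbb D)$. The operator $\mathcal K$ converges in norm, and $b=1+O(\omega)$. This proves the convergence statements of Lemma 2.

On the circle, convolution with $J$ multiplies the $j$th harmonic by $Re^{-R^2}I_j(R^2)$. Polar coordinates centered at a boundary point give $J*1_{\mathbb D}=\frac12(1-e^{-R^2}I_0(R^2))$ there. These two formulas yield the $\mu_j$.

It remains to treat large $\lambda\in\Sigma$. Factor $\zeta+Q=(\lambda-\lambda_+)(\lambda-\lambda_-)$. Both factors are bounded away from zero, and $\big||\lambda_\pm|-\sqrt Q\big|\le d$. The larger factor has modulus at least $|\lambda+d/2|$. Hence

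$$\frac{|\lambda+\epsilon|}{|\zeta+Q|}\le\frac{C}{1+\big|\sqrt Q-|\lambda|\big|}.\tag{14}$$

The norm of $T_1(\lambda)$ is at most a constant times the integral of this bound over $0\le\xi\le R/2\omega$. On a bounded range of $\xi$, the integral tends to zero. For large $\xi$ we have $\partial_\xi\log Q=-\chi'(H)+O(\omega)\ge c>0$. So the rest of the integral is at most

$$C\int_{\sqrt\epsilon}^\infty\frac{ds}{s\,(1+|s-|\lambda||)} .\tag{15}$$

This is a convolution of two square-integrable functions. It is therefore bounded, and tends to zero as $|\lambda|\to\infty$. ∎

### C. Spectrum of the Static Bump

The linearized network is a compact perturbation of the system in which the neurons and $b$ are uncoupled. The spectrum of that system consists of $-1/\tau_B$ and the closure of the set of zeros of $\zeta+P'(U(x))$. It lies strictly to the left of $\Sigma$. By the analytic Fredholm theorem, the spectrum to its right consists of isolated eigenvalues of finite multiplicity.

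For exponential polynomials with exponents in $\Sigma$, we can solve uniquely for $(u,v,b)$ in terms of $m$. Such solutions of the linearized network therefore correspond bijectively to such solutions of $m=T_1(\partial_t)m$.

In the limit, $T_1(\lambda)$ is compact, and its nonzero eigenvalues are among the numbers $\mu_jG(\lambda)$. By admissibility and Lemma 2, $1-T_1$ is invertible on $\Sigma\setminus\frac13\Delta$ when $\tilde k$ and $\tau_B$ are small.

On $\bar\Delta$, the limiting eigenvalue $G(\lambda)$ is isolated. Its spectral subspace consists of the first harmonics, and is an irreducible representation of $O(2)$. Since $T_1$ commutes with $O(2)$, it acts on the perturbed subspace as a scalar $G_\omega(\lambda)$. This scalar is analytic and converges to $G$. On the complementary spectral subspace, which contains all even functions, $1-T_1$ is invertible. The map $\operatorname{pos}$ is an isomorphism from the perturbed subspace onto $\mathbb C^2$, since this is true in the limit. Let $V(\lambda)$ be its inverse.

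By Rouché's theorem, $1-G_\omega$ has exactly $2n$ zeros in $\bar\Delta$, all in $\frac13\Delta$. Let $\Pi$ be the monic polynomial with these zeros. Translational invariance gives $\Pi(0)=0$. The solutions in question are exactly $m=V(\partial_t)z_1$ with $\Pi(\partial_t)z_1=0$. This proves Lemma 3.

It also shows that $W=\Pi\,(1-T_1)^{-1}$ is analytic on $\Delta$. The functions $\Pi$, $V$ and $W$ converge in the limit, the last by the maximum principle on $\bar\Delta$. So does $(1-T_1)^{-1}$ on even functions. Hence the symbol of $\Gamma$ converges, as used in Eq. (10). ∎

### D. Prescribing the Coefficients

We index the family by a desired coefficient vector $\mathbf c$ with $|\mathbf c|\le\varrho$. Let $\Pi_0$ be the polynomial that $\mathbf c$ specifies.

*Steps.* Take the step function of Section 3.3 for $\Pi_0$. We claim that its intervals can be ordered so that $s_2\neq0$ at $\Pi_0=\lambda^{2n}$. In the variable $u^2$, the lengths of the intervals are fixed, and the weight in Eq. (4) is strictly decreasing. If the values of $q^2-\frac23q^3$ are not all equal, then increasing order and decreasing order give different values of $s_2$. If they are all equal, their common value is nonzero, because the $n\ge2$ values of $q$ are distinct and positive. This proves the claim.

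Fix $r_0$ so small that $|G_0-1|<\frac14$ on $\bar\Delta$ when $\Pi_0=\lambda^{2n}$. For small $\varrho$, Lemma 4 gives conditions 1–3 of admissibility. Since $G_0\to0$ at infinity, these conditions survive uniformly small analytic changes of $G$ on $\Sigma$. After decreasing $\varrho$ again, we can choose $\vartheta$ smoothly so that the last line of Eq. (10) has the desired value. The resulting $\mu_0$ is close to $\mu_2$, which gives condition 4.

*Smoothing.* We turn the step function into a slope function, smoothly in $\mathbf c$, by three changes on a set of measure $O(\iota)$.

- We interpolate across the jumps.
- We insert three short intervals on which $q=1,2,3$. This is allowed because $d^2/\epsilon\ge4$.
- On $[1-\iota,1]$ we multiply by $\theta((1-u)/\iota)$. Here $\theta$ is a fixed smooth nondecreasing function with $\theta(s)=s$ near $0$ and $\theta=1$ near $1$.

By Eqs. (14) and (15), $G$ changes by $O(\iota)$ uniformly on $\Sigma$. So $\Pi$, $E$ and $s_2$ change as little as we wish. Fix a small $\iota$.

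*Ripples.* Let $\sigma_1,\sigma_2,\sigma_3$ be nonzero smooth functions supported in the three inserted intervals. Add

$$N^{-1}\sum_{i=1}^3t_i\,\sigma_i(u)\sin Nu$$

to $q$. As $N\to\infty$, the changes in $G$ and $s_2$ tend to zero. By Eq. (5), the change in $(d^7s_3,d^8s_4)$ tends to

$$C_1t_1^2\binom{-1}{4}+C_2t_2^2\binom{0}{2}+C_3t_3^2\binom{1}{-8},\qquad C_i=i^2\!\int u\,\sigma_i^2\,du>0 .$$

These three vectors span the plane, and their combination with weights $1,2,1$ is zero. So every vector in a bounded set is attained, with positive $t_i$ that depend smoothly on it. We choose the $t_i$ so that the first two lines of Eq. (10) tend to the desired values. Then we fix a large $N$.

*Exact tuning.* We now have an admissible family whose limiting coefficient vector is within $\varrho/4$ of $\mathbf c$. For small $\tilde k$ and $\tau_B$, the true coefficient vector $\Phi(\mathbf c)$ is continuous and lies within $\varrho/2$ of $\mathbf c$. If $|\mathbf c_*|\le\varrho/2$, the map $\mathbf c\mapsto\mathbf c_*+\mathbf c-\Phi(\mathbf c)$ sends the ball into itself. Brouwer's theorem gives a solution of $\Phi(\mathbf c)=\mathbf c_*$. This proves Lemma 5. ∎

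The same argument applies when $\mathbf c_*$ is a continuous function of $\mathbf c$ of norm at most $\varrho/2$. This covers the target in the proof of Theorem 1, which depends on $\mathbf c$ through $\omega$.

### E. The Center Manifold

We use the following case of the theorem of Sandstede, Scheel and Wulff (1997). Let a finite-dimensional Lie group act on a Banach space by linear isometries, and let $X_0$ be an equilibrium of an equivariant $C^{l+2}$ vector field, where $l\ge1$. Assume that:

- the spectrum of the linearization lies in a half-plane $\operatorname{Re}\lambda\le-c<0$, apart from a zero eigenvalue with a spectral projection $\mathcal P$ of finite rank;
- the orbit map $\mathsf g\mapsto\mathsf gX_0$ is $C^{l+2}$, and $\mathsf gX_0$ is close to $X_0$ only when $\mathsf g$ is close to the isotropy group;
- the maps $\mathsf g\mapsto\mathsf g\mathcal P$ and $\mathsf g\mapsto\mathsf g\mathcal P\mathsf g^{-1}$ are $C^{l+1}$ in operator norm.

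Then there is a group-invariant $C^{l+1}$ manifold tangent to the range of $\mathcal P$. It is locally invariant and locally exponentially attracting, and it contains all solutions that stay near the group orbit for all negative times. Parameters are included as variables with zero time derivative.

We apply this to the Euclidean group of the plane, with $l=2n+8$. First we check smoothness. Zero is a regular value of $U$. For $u$ near $U$, the active region is therefore $\{r<R_u(\varphi)\}$. By the implicit function theorem, $u\mapsto R_u$ is $C^{l+2}$ as a map into continuous functions. Writing the integrals in the coordinates $(r/R_u,\varphi)$ shows that $J*u_+^2$, $\int u_+^2$ and $z$ are $C^{l+2}$ functions of $u$. Composition with $f$ is smooth on our space.

The spectral assumption is Lemma 3 with $\Pi=\lambda^{2n}$. The bump and the vectors in the range of $\mathcal P$ are smooth, with Gaussian decay after the resting state is subtracted. The bump is localized and has isotropy group $O(2)$.

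The coupling sees a perturbation only through $b$ and through integrals over $\mathbb D$ with bounded densities. By the resolvent identity, the same is true of $\mathcal P$. Such functionals depend on a rigid motion in a $C^{l+1}$ way in the dual norm, because the derivatives fall on the test function. So all the assumptions hold.

Finally, by Lemma 3, the derivative of $(z,\dot z,\dots,z^{(2n-1)})$ is an isomorphism on the center space. These functions are therefore coordinates on the manifold near $X_0$ and, by equivariance, near its whole group orbit. The reduced field is at least $C^6$ in these coordinates. For nearby members of the family, the manifold contains the static bump. Its tangent space there is invariant, has dimension $4n$ and carries only small eigenvalues, so it is the spectral subspace of Lemma 3. ∎
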